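# Scale Laws for Equitable and Efficient Resource Allocation in Parallel Queues with Service Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scarce Poisson stream of organs is split at fixed rates among first-come-first-served waitlists. Patients arrive by renewal processes and may die at any time before transplant. Li and Mehrotra (2023) observed numerically that equity favors small and high-risk waitlists, while efficiency favors large and low-risk ones. We prove such a law for waitlist mortality and identify its limits.

Among lists with a common inter-arrival shape, the equitable supply per patient is nonincreasing in arrival rate and patience, at every scale. With Poisson arrivals and a common patience shape, the efficient supply per patient is nondecreasing in both whenever at most half of a marginal supply is wasted. The constant 1/2 is best possible, and the condition is unnecessary for exponential, gamma, Weibull and lognormal patience. For a class of light-tailed arrivals containing all phase-type laws, and arbitrary finite-mean patience, every efficient allocation lies within a logarithmic error of the one that equalizes an explicit index. Unless these indices agree under proportional allocation, the efficient allocation stays inequitable as the system grows, although it saves only exponentially few lives.

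The main tool is a closed-form approximation of the abandonment probability, which also covers GI/GI/1+GI queues in the same light-tailed class. For loads in a fixed compact range, its error is at most a constant times the product of the abandonment probability and the unused capacity per customer, uniformly over all scales and all patience distributions.

## 1. Introduction

Donor livers are scarce and cannot be stored, and patients die while waiting for them. These patients are spread over hundreds of waitlists that differ widely in size and mortality risk. This paper studies how those two features should affect the organ supply of a waitlist.

### 1.1. Equity and Efficiency in Liver Allocation

Call the ratio of a list's organ rate to its patient arrival rate its *share*. In a fluid model, a list with share $\theta<1$ has mortality $1-\theta$ whatever its size. Equal shares are then both equitable and efficient.

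Li and Mehrotra (2023) replaced the fluid model by parallel GI/M/1+GI$_S$ queues, where the subscript indicates that patients can also abandon at the head of the list. On United States data, their equitable solutions moved organs toward small and high-risk lists, and their efficient solutions moved organs away from them. They proved that their numerical scheme converges, but the pattern itself remained an empirical finding. They also pointed out that little is known about the gap between fluid and exact recommendations.

The efficiency half of the pattern is the harder one. Deaths equal arrivals, minus supply, plus the organs that find an empty list. An efficient allocation therefore minimizes wasted organs. Waste is zero in the fluid model and exponentially small in a large list, so locating the optimum requires control of relative errors.

### 1.2. Modeling Framework and Assumptions

We use the model of Li and Mehrotra with their mortality criterion. Allocation rates are static, each list is first-come-first-served, and an organ that finds its list empty is lost. We do not need their assumptions of smooth inter-arrival distributions and bounded patience. We do not treat their second criterion, the offered sojourn time.

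### 1.3. Contributions

**Opposite orderings at every scale.** Theorem 1 orders the equitable shares for general renewal arrivals. Theorem 2 proves the reverse ordering of the efficient shares for Poisson arrivals and a common patience shape. It needs either a log-concavity condition on patience or a marginal waste of at most $1/2$. Above this threshold the ordering can fail.

**An index for efficiency and the price of equity.** For regular arrivals (Definition 2), one explicit number per list, its *barrier*, combines size, risk and burstiness. Theorem 3 shows that efficient allocations equalize barriers up to a logarithmic error. Corollary 1 gives the limiting gap from the fluid recommendation and, when that gap is nonzero, the exact exponential order of the price of equity.

**A closed form that is uniform in the patience distribution.** For regular inter-arrival and service times, Theorem 4 approximates both mortality and waste with bounded relative error. The constant depends on neither the scale nor the patience distribution, which may be discontinuous. The proof represents the queue exactly as a Poisson queue with a distorted clock, and then determines that clock up to an additive constant.

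### 1.4. Literature Review

Queues with general impatience go back to Daley (1965) and Baccelli et al. (1984). Explicit formulas for Poisson arrivals and exponential service are due to Baccelli and Hebuterne (1981) and, with abandonment during service, Movaghar (2006). Zeltyn and Mandelbaum (2005) and Bassamboo and Randhawa (2010) derive asymptotics and capacity prescriptions from such formulas.

For GI/GI/1+GI, Ward and Glynn (2005), Reed and Ward (2008) and Lee et al. (2021) prove heavy-traffic limits. The closest uniform result is that of Huang and Gurvich (2018), who treat Poisson arrivals and a Brownian approximation over families of patience distributions. Wang and Maguluri (2026) obtain tail bounds across deviation scales for the Markovian queue. You (2026) develops robust-queueing approximations of the mean wait. To our knowledge, none of these bounds the relative error of exponentially small waste under general arrivals.

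Several of our ingredients are classical. Exponential bounds under residual-life conditions come from Kingman (1970) and Ross (1974), and integrated local exponents from Asmussen and Nielsen (1995). Mean residual life was used to bound idle periods by Marshall (1968); see Inoue and Takine (2015) for loss bounds in M/G/1+G. Lemma 1 is a monotonicity result of the kind proved by Bhattacharya and Ephremides (1991). Its proof uses the one-extra-vertex argument of Karp et al. (1990).

Fluid models of organ allocation include Zenios et al. (2000) and Akan et al. (2012). Bertsimas et al. (2011) study the price of fairness in general. Okada (2026) studies the pooling of Markovian waitlists under participation constraints.

### 1.5. Organization and Basic Notation

Section 2 formulates the model, and Section 3 defines the closed form. Section 4 contains the allocation theorems. Section 5 proves the accuracy of the closed form, and Section 6 concludes. Auxiliary proofs are in the Appendix. We write $[x]_+=\max\{x,0\}$, and $\le_{st}$ and $\le_{cx}$ for the stochastic and convex orders. The constant $C$ may change from line to line.

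## 2. Model Formulation

### 2.1. Markov Chain Representation

Consider one list. Inter-arrival times are distributed as $t=T/\lambda$, where $T>0$ has mean one. The law of $T$ is the *arrival shape*. The patience time $y$ is finite, with distribution function $G$, and $\bar G=1-G$. Organs arrive as a Poisson process of rate $\mu=\theta\lambda$.

Let $W$ be the time from a patient's arrival to the first organ not taken by an earlier patient. The patient is transplanted if and only if $y>W$. By memorylessness, the corresponding time $W'$ for the next patient satisfies

$$
Y=W+s\,\mathbf 1\{y>W\}-t,\qquad W'=\begin{cases}Y,&Y>0,\\ \zeta,&Y\le 0.\end{cases}\tag{1}
$$

Here $s$ and $\zeta$ are exponential with rate $\mu$, and $W,y,s,t,\zeta$ are independent. We call this the *waitlist case*.

Sections 3 and 5 also cover the *classical case*, in which $\zeta=0$ and $s=S/\mu$ for a general $S>0$ of mean one. Then (1) describes the offered waiting time of the GI/GI/1+GI queue.

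Suppose that $\mathbb P(t>s)>0$ and that $\mathbb Ee^{\gamma s}<\infty$ for some $\gamma>0$. Both conditions hold in the waitlist case. Since $\bar G(w)\to0$, the function $e^{\gamma w}$ satisfies a geometric drift condition. The chain regenerates when $Y\le0$, and from a bounded set this happens within a bounded number of steps with probability bounded below. Hence there is a unique stationary law, and $\mathbb Ee^{\gamma W}<\infty$ for every such $\gamma$ (Meyn and Tweedie 2009).

From now on $W$ is stationary. Define

$$
P=\mathbb E\,G(W),\qquad v=\theta-1+P,\qquad \omega=\lambda v. \tag{2}
$$

These are the *mortality*, the wasted organs per patient, and the *waste rate*.

### 2.2. Equitable and Efficient Allocations

There are $K$ lists, with total arrival rate $\lambda_{\rm tot}=\sum_k\lambda_k$. Fix $0<\theta_L<\bar\theta<\theta_U<1$. An *allocation* is a vector of shares $\theta_k\in[\theta_L,\theta_U]$ with $\sum_k\lambda_k\theta_k=\bar\theta\lambda_{\rm tot}$.

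Given continuous, strictly decreasing functions $f_k$, an allocation *equalizes* them if

$$
f_k(\theta_k)>f_l(\theta_l)\quad\Longrightarrow\quad \theta_k=\theta_U\ \text{ or }\ \theta_l=\theta_L. \tag{3}
$$

Exactly one allocation does so. It is found by solving $f_k(\theta_k)=c$, clipping to $[\theta_L,\theta_U]$, and choosing $c$ to exhaust the supply. For this allocation,

$$
f_k\ge f_l\ \text{ on }[\theta_L,\theta_U]\quad\Longrightarrow\quad\theta_k\ge\theta_l, \tag{4}
$$

because $\theta_k<\theta_l$ would violate (3).

**Definition 1.** The *equitable* allocation $\theta^{\rm eq}$ equalizes the mortalities $P_k$. An *efficient* allocation $\theta^{\rm eff}$ minimizes the death rate $\sum_k\lambda_kP_k$, or equivalently $\sum_k\omega_k$. The *price of equity* $\Pi$ is the difference between their death rates.

Lemma 1 below shows that both allocations exist. When the mortalities can be made equal, $\theta^{\rm eq}$ has zero deviation in model (P-Ab) of Li and Mehrotra.

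## 3. Solution Using Local Exponents

**Definition 2.** A positive random variable $X$ is *regular* if there is $\bar\gamma\in(0,\infty]$ such that

$$
\sup_{a\ge0:\ \mathbb P(X>a)>0}\mathbb E[e^{\gamma(X-a)}\mid X>a]<\infty\quad\text{for all }\gamma<\bar\gamma,\qquad \lim_{\gamma\uparrow\bar\gamma}\mathbb Ee^{\gamma X}=\infty .
$$

Phase-type, gamma and bounded variables are regular. In particular, so are the mixtures of exponentials fitted by Li and Mehrotra.

In this section and in Section 5, $[\theta_L,\theta_U]$ may be any compact interval in $(0,\infty)$. We use the following condition.

**(R)** The variables $t$ and $s$ are regular, and $\mathbb P(s>t)\,\mathbb P(t>s)>0$ for every $\theta\in[\theta_L,\theta_U]$.

In the waitlist case, (R) only says that $T$ is regular.

Let $X_p=sB_p-t$, where $B_p$ is an independent Bernoulli variable with mean $p$. Define

$$
b_p(\eta)=\frac{1-\mathbb Ee^{\eta X_p}}{\eta}=-\mathbb E\int_0^{X_p}e^{\eta z}\,dz .
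$$

The second expression shows that $\partial_\eta b_p<0$ and $\partial_pb_p<0$.

Put $p_0=\min\{1,\theta_L\}/2$. Under (R), $\mathbb Ee^{\eta(s-t)}$ tends to infinity at both ends of its domain. So there are interior points $\gamma_-<0<\gamma_+$ of that domain with $b_1(\gamma_-)>0>b_{p_0}(\gamma_+)$. For $p\in[p_0,1]$, the function $b_p$ therefore has a unique zero $\eta(p)\in(\gamma_-,\gamma_+)$, which is smooth and decreasing in $p$. Since $b_p(0)=1/\lambda-p/\mu$, the ratio

$$
\kappa(p)=\frac{\mu-\lambda p}{\eta(p)}=-\lambda\mu\int_0^1\partial_\eta b_p(a\eta(p))\,da
$$

is smooth and positive, including at $p=\theta$. It does not depend on the time unit. For $p<p_0$, set $\kappa(p)=\kappa(p_0)$ and $\eta(p)=(\mu-\lambda p)/\kappa(p_0)$.

The closed form is

$$
\frac1{\hat\omega}=\int_0^\infty\exp\Big(-\int_0^x\eta(\bar G(z))\,dz\Big)\frac{dx}{\kappa(\bar G(x))},\qquad \hat v=\frac{\hat\omega}{\lambda},\qquad \hat P=1-\theta+\hat v . \tag{5}
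$$

The *barrier* of the list is the largest value of the exponent in (5):

$$
I(\theta)=\int_0^\infty\big[-\eta(\bar G(x))\big]_+\,dx . \tag{6}
$$

For a waitlist with Poisson arrivals, $\eta(p)=\mu-\lambda p$, $\kappa\equiv1$, and $I=\lambda\int_0^\infty[\bar G(x)-\theta]_+dx$.

Finally, let $x_r=\inf\{x\ge0:\bar G(x)\le r\}$. Thus $x<x_r$ if and only if $\bar G(x)>r$.

## 4. Main Results

All results in this section concern the waitlist case.

**Assumption 1.** Each patience time $y_k$ is positive and has finite mean.

**Assumption 2.** Each arrival shape $T_k$ is regular.

The *effective size* of list $k$ is $N_k=\lambda_k\mathbb Ey_k$. It is small when the list has few arrivals or a high mortality risk.

### 4.1. Equity

Let $\alpha_k^-$ and $\alpha_k^+$ be the infimum and supremum over $a\ge0$ of $\mathbb E[T_k-a\mid T_k>a]$. Then $\alpha_k^-\le1\le\alpha_k^+$. Poisson arrivals have $\alpha^\pm=1$, and mixtures of exponentials have $\alpha^-=1$.

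**Theorem 1 (equitable shares).** *Under Assumption 1, $\theta^{\rm eq}_k\ge\theta^{\rm eq}_l$ in each of the following cases.*

*(a) The two lists have the same arrival shape, and $\lambda_ky_k\le_{st}\lambda_ly_l$.*

*(b) $\alpha_k^->0$, $\alpha_l^+<\infty$, and $\lambda_ky_k/\alpha_k^-\le_{st}\lambda_ly_l/\alpha_l^+$.*

We use two lemmas, both proved in the Appendix.

**Lemma 1 (monotonicity).** *Under Assumption 1 and for a fixed arrival shape, $P$ depends only on $\theta$ and the law of $\lambda y$. It is continuous and strictly decreasing in $\theta$. It does not increase when $\lambda y$ increases stochastically.*

**Lemma 2 (burstiness as a change of scale).** *For a nonnegative random variable $\chi$, put*

$$
P^M(\theta,\chi)=1-\theta+\Big(\int_0^\infty e^{\mathbb E\min\{\chi,z\}-\theta z}\,dz\Big)^{-1}.
$$

*Then $P\ge P^M(\theta,\lambda y/\alpha^-)$ if $\alpha^->0$, and $P\le P^M(\theta,\lambda y/\alpha^+)$ if $\alpha^+<\infty$.*

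For Poisson arrivals, Lemma 2 reduces to the known formula $P=P^M(\theta,\lambda y)$.

*Proof of Theorem 1.* We have $P_k\ge P_l$ on $[\theta_L,\theta_U]$, by Lemma 1 in case (a) and by Lemma 2 in case (b). Apply (4). ∎

### 4.2. Efficiency with Poisson Arrivals

The *marginal waste* $m_k=d\omega_k/d\mu_k$ is the fraction of a small additional supply that produces no additional transplant.

**Theorem 2 (efficient shares).** *Let Assumption 1 hold. Suppose that arrivals are Poisson and that each $y_k$ is distributed as a constant multiple of one variable $y_0$, with distribution function $G_0$. Consider an efficient allocation and two lists with $N_k<N_l$. Assume that either*

*(a) $z\mapsto\log G_0(e^z)$ is concave, or*

*(b) $m_k\le1/2$ at this allocation.*

*Then $\theta^{\rm eff}_k\le\theta^{\rm eff}_l$, and equality is possible only at $\theta_L$ or $\theta_U$.*

*The threshold is sharp. For every $c>1/2$ there are a patience shape and two lists with $N_1<N_2$, $\theta_1^{\rm eff}>\theta^{\rm eff}_2$ and $m_1,m_2<c$. If the marginal waste is unrestricted, the ordering can also fail for a mixture of two exponentials.*

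Condition (a) holds whenever $\log y_0$ has a log-concave density. This includes exponential, gamma, Weibull, lognormal and uniform patience. It also holds for constant patience.

Under (a), Theorems 1 and 2 show that $\theta_k^{\rm eq}-\theta_k^{\rm eff}$ is nonincreasing in $N_k$. Passing from efficiency to equity therefore moves organs from the lists above a size cutoff to those below it, at every scale.

*Proof.* Normalize $\mathbb Ey_0=1$ and let $\varphi(x)=\mathbb E\min\{y_0,x\}-\theta x$. This function is concave and not linear. Lemma 2 gives $1/v=N\int_0^\infty e^{N\varphi}$. Let $Z$ have the density $f$ proportional to $e^{N\varphi}$ on $[0,\infty)$, and put $\bar x=\mathbb EZ$. Then

$$
m(N,\theta)=\partial_\theta v=\frac{\int_0^\infty xe^{N\varphi(x)}dx}{\big(\int_0^\infty e^{N\varphi(x)}dx\big)^2}=f(0)\,\bar x .
$$

Differentiating again,

$$
\partial_\theta\log m=\frac N{\bar x}\big(2\bar x^2-\mathbb EZ^2\big),\qquad \partial_N\log m=-\frac\Psi{\bar x},\qquad \Psi:=\int_0^\infty(2\bar x-x)\varphi f\,dx .
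$$

A log-concave density has a nondecreasing hazard rate. Hence $\mathbb EZ^2\le2\bar x^2$, with equality only for the exponential law (Barlow and Proschan 1975). So $m$ is strictly increasing in $\theta$. We next show that $\Psi>0$ under either condition.

**Step 1. Condition (a).** Write $\varphi=(1-\theta)x-\Gamma$, where $\Gamma(x)=\int_0^xG_0$. By (a), the ratio

$$
\frac{\Gamma(x)}{xG_0(x)}=\int_0^1\frac{G_0(ax)}{G_0(x)}\,da\in[0,1)
$$

is nondecreasing on $\{G_0>0\}$. Let $\beta$ be its value at $2\bar x$, with $\beta=0$ if $G_0(2\bar x)=0$. Then $(2\bar x-x)(\beta xG_0-\Gamma)\ge0$ for all $x$.

Integration by parts gives

$$
N\int_0^\infty(2\bar x-x)\,x\varphi'f\,dx=\int_0^\infty(2\bar xx-x^2)f'\,dx=-\int_0^\infty(2\bar x-2x)f\,dx=0 .
$$

We may therefore replace $\varphi$ by $\varphi-\beta x\varphi'$ in $\Psi$. This yields

$$
\Psi=(1-\beta)(1-\theta)\big(2\bar x^2-\mathbb EZ^2\big)+\int_0^\infty(2\bar x-x)(\beta xG_0-\Gamma)f\,dx>0 .
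$$

**Step 2. Condition (b).** Since $N\varphi=\log(2\bar xf)-\log(2m)$, we have

$$
N\Psi=\int_0^\infty(2\bar x-x)f\log(2\bar xf)\,dx-\bar x\log(2m). \tag{7}
$$

We claim that the integral in (7) is always positive. On $[0,2\bar x]$, use $f\log(2\bar xf)\ge f-1/(2\bar x)$. This part of the integral is at least

$$
\mathbb E[2\bar x-Z]_+-\bar x=\mathbb E[Z-2\bar x]_+>0 .
$$

On $[2\bar x,\infty)$, it suffices to show that $f\le1/(2\bar x)$. Suppose not. The set $\{f>1/(2\bar x)\}$ is then an interval that meets $[2\bar x,\infty)$. So on $[0,2\bar x]$, the function $\mathbb P(Z\le x)-x/(2\bar x)$ is first nonincreasing and then nondecreasing. It is nonpositive at both endpoints, hence throughout. It follows that

$$
\bar x=\int_0^\infty\mathbb P(Z>x)\,dx>\int_0^{2\bar x}\Big(1-\frac x{2\bar x}\Big)dx=\bar x,
$$

a contradiction. This proves the claim, and (7) gives

$$
N\,\partial_N\log m<\log(2m).
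$$

Thus, once $m\le1/2$, it is strictly decreasing in $N$ from that point on.

**Step 3. The ordering.** If the conclusion fails, then $\theta_l\le\theta_k$, $\theta_l<\theta_U$ and $\theta_k>\theta_L$. Organs can be moved from $k$ to $l$, so efficiency requires $m_l\ge m_k$. But Steps 1 and 2 give

$$
m(N_l,\theta_l)\le m(N_l,\theta_k)<m(N_k,\theta_k).
$$

**Step 4. Counterexamples.** Suppose that $N_1<N_2$ and $m(N_1,\bar\theta)<m(N_2,\bar\theta)$. Waste is strictly convex in the organ rate, so the efficient allocation has $\theta_1>\bar\theta>\theta_2$. Moving organs back is feasible, so $m_1\le m_2<m(N_2,\bar\theta)$. It remains to find such pairs. The normalization of $y_0$ plays no role here.

Let $y_0$ equal $1$ with probability $\bar\theta-\varepsilon$ and $0$ otherwise, and take $N=a/\varepsilon$. As $\varepsilon\to0$,

$$
m(N,\bar\theta)\to\frac{\int_0^1xe^{-ax}dx}{\big(\int_0^1e^{-ax}dx\big)^2}=\frac12+\frac a6+O(a^2).
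$$

Two small values $a_1<a_2$ and a small $\varepsilon$ give $m(N_1,\bar\theta)<m(N_2,\bar\theta)<c$.

Next, let $y_0$ be exponential with probability $\pi\in(0,\bar\theta)$ and $0$ otherwise. We have $m<1$, because the hazard rate of $f$ starts at $f(0)$ and is nondecreasing and nonconstant. Also $N\varphi(z/N)\uparrow-(\bar\theta-\pi)z$ as $N\to\infty$, so $m\to1$. A suitable pair therefore exists.

In both examples, the atom at $0$ can be replaced by an exponential variable of very small mean. By dominated convergence, the strict inequalities persist. ∎

### 4.3. Efficiency with General Arrivals and the Price of Equity

Let $w_k>0$ be the patience quantile $x_{\theta_U}$ of list $k$. Let $\theta^\circ$ be the allocation that equalizes the barriers $I_k$. It is well defined by Lemma 3 below.

**Theorem 3 (barrier equalization).** *Under Assumptions 1 and 2, there is a constant $C$, depending only on the arrival shapes and on $\theta_L,\theta_U$, with the following properties.*

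*(i) Every efficient allocation satisfies*

$$
\sum_k\lambda_k|\theta_k^{\rm eff}-\theta_k^\circ|\le C\sum_k\frac1{w_k}\log\frac{(2+N_k)\lambda_{\rm tot}}{\lambda_k}.
$$

*(ii) With $I_k=I_k(\theta_k^{\rm eq})$,*

$$
\Pi+\sum_k\lambda_k|\theta_k^{\rm eq}-\bar\theta|\le C\sum_k\frac{(1+I_k)e^{-I_k}}{w_k}.
$$

*(iii) If $\lambda_ky_k\le_{st}\lambda_ly_l$ and $T_l\le_{cx}T_k$, then $\theta_k^\circ\le\theta_l^\circ$.*

Up to the error in (i), efficiency thus gives less to lists that are smaller, sicker or burstier. The proof rests on the next lemma, which the Appendix deduces from Theorem 4.

**Lemma 3 (waste and barrier).** *Under Assumptions 1 and 2, each list satisfies*

$$
\frac{\lambda e^{-I}}{C(1+N)}\le\omega\le Ce^{-I}\min\Big\{\lambda,\frac{1+I}w\Big\},\qquad\theta\in[\theta_L,\theta_U].
$$

*Moreover, $I$ is positive and Lipschitz on $[\theta_L,\theta_U]$, and $I(\theta)-I(\theta')\ge\lambda w(\theta'-\theta)/C$ for $\theta<\theta'$.*

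*Proof of Theorem 3.* (i) Write $I^\circ_k=I_k(\theta_k^\circ)$, and suppose that $\delta:=\lambda_k(\theta^{\rm eff}_k-\theta_k^\circ)>0$. Let $\mathcal L$ be the set of lists with $\theta_l^{\rm eff}<\theta_l^\circ$. Their total shortfall in organ rate is at least $\delta$. For $l\in\mathcal L$ we have $\theta_l^\circ>\theta_L$, while $\theta_k^\circ<\theta_U$. So (3) gives $I_l^\circ\ge I_k^\circ$.

Lower the share of $k$ to $\theta_k^\circ$, and distribute the freed rate $\delta$ over $\mathcal L$ without exceeding any $\theta_l^\circ$. All lists in $\mathcal L\cup\{k\}$ now have barrier at least $I_k^\circ$. Their total waste is therefore at most $C\lambda_{\rm tot}e^{-I_k^\circ}$. By efficiency, the same bound held before the change. Lemma 3 then gives

$$
\frac{\lambda_k\exp(-I_k^\circ+w_k\delta/C)}{C(1+N_k)}\le\omega_k(\theta_k^{\rm eff})\le C\lambda_{\rm tot}e^{-I_k^\circ}.
$$

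Hence $\delta\le Cw_k^{-1}\log\big((2+N_k)\lambda_{\rm tot}/\lambda_k\big)$. The positive and negative deviations have equal totals, which proves (i).

(ii) Clearly $\Pi\le\sum_k\omega_k(\theta_k^{\rm eq})$. If $\theta_k^{\rm eq}>\bar\theta$, some list $l$ has $\theta_l^{\rm eq}<\bar\theta$, and (3) gives $P_l\le P_k$. By (2),

$$
\theta_k^{\rm eq}-\bar\theta\le\theta_k^{\rm eq}-\theta_l^{\rm eq}=v_k-v_l-(P_k-P_l)\le v_k .
$$

So the sum of deviations is at most $2\sum_k\omega_k(\theta^{\rm eq}_k)$. Apply Lemma 3.

(iii) Let $\eta_1$ denote the exponent when $\lambda=1$. A change of time unit gives

$$
I(\theta)=\int_0^\infty\big[-\eta_1(\mathbb P(\lambda y>z))\big]_+dz . \tag{8}
$$

This is nondecreasing in $\lambda y$ for the stochastic order. For $\eta<0$, increasing $T$ in the convex order increases $b_p(\eta)$, and so moves a negative zero of $b_p$ toward $0$. Thus $I_k\le I_l$, and (4) applies. ∎

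**Corollary 1 (gap from the fluid recommendation).** *Under Assumptions 1 and 2, multiply all arrival rates and the total supply by $n$, keeping the arrival shapes and patience distributions fixed. Let $I_k$ and $\theta^\circ$ refer to $n=1$. As $n\to\infty$, for some $c>0$,*

$$
\theta_k^{\rm eff}=\theta_k^\circ+O\Big(\frac{\log n}n\Big),\qquad\theta_k^{\rm eq}=\bar\theta+O(e^{-cn}).
$$

*The corresponding mortalities converge to $1-\theta_k^\circ$ and $1-\bar\theta$. If the numbers $I_k(\bar\theta)$ are not all equal, then $\theta^\circ$ is not the proportional allocation, and*

$$
\Pi=\exp\Big(-n\min_kI_k(\bar\theta)+O(\log n)\Big).
$$

*Proof.* By (8), all barriers are multiplied by $n$, so $\theta^\circ$ does not change. The limits follow from Theorem 3, Lemma 3 and (2). Lemma 3 also shows that the total waste under $\theta^{\rm eq}$ has the order claimed for $\Pi$.

If the $I_k(\bar\theta)$ differ, the proportional allocation violates (3). Starting from it, move a small fixed share from each list of lowest barrier to a list of higher barrier. This strictly raises the minimum barrier. The efficient waste is therefore exponentially smaller than the equitable waste. ∎

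**Example.** For Poisson arrivals and exponential patience, $I(\theta)=N(1-\theta+\theta\log\theta)$. Take the parameters $(\theta_L,\bar\theta,\theta_U)=(0.65,0.879,0.95)$ of Li and Mehrotra, and two lists with identical patients and $\lambda_2=4\lambda_1$. Then $\theta^\circ\approx(0.80,0.90)$. In the large-scale limit, the efficient allocation has a mortality of about 20% in the small list and 10% in the large one. The equitable allocation has 12.1% in both.

## 5. Validity of the Closed Form

**Theorem 4 (uniform accuracy).** *Assume (R), in the waitlist case or the classical case. There is a constant $C$, depending only on the shapes of $t$ and $s$ and on $\theta_L,\theta_U$, such that for every $\lambda>0$, every $\theta\in[\theta_L,\theta_U]$ and every patience distribution on $[0,\infty)$,*

$$
\Big|\log\frac v{\hat v}\Big|\le C\hat P,\qquad\Big|\log\frac P{\hat P}\Big|\le C\hat v .
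$$

*Since $\hat P\le1$ and $\hat v\le\theta$, both relative errors are bounded, and $|P-\hat P|\le C\hat P\hat v$.*

Choose the time unit so that $\mu=1$. Then $\mathbb Et=\theta$ and $b_p(0)=\theta-p$. Write $W=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$. Define

$$
q(u)=\bar G(Q(u)),\qquad j(u)=\int_u^1(\theta-q(u'))\,du',\qquad u_r=\mathbb P(W<x_r).
$$

The function $q$ is nonincreasing. Up to an endpoint, $q(u)>r$ if and only if $u<u_r$.

The function $j$ is concave, with $j(1)=0$. By stationarity,

$$
j(0)=v=\mathbb E[W'-Y]=\mathbb E[\zeta-Y;\,Y\le0]>0 .
$$

So $j>0$ on $[0,1)$. Put $D(p)=(\theta-p)/\eta(p)=\kappa(p)/\lambda$, and define the *true clock* and the *explicit clock* by

$$
\tau(r)=\int_0^{u_r}\frac{du}{j(u)},\qquad\hat\tau(r)=\int_0^{x_r}\frac{dx}{D(\bar G(x))},\qquad0<r<1 .
$$

For a function $\sigma:(0,1)\to[0,\infty]$, let

$$
J(\sigma)=\int_0^\infty\exp\Big(\int_0^1\min\{\sigma(r),z\}\,dr-\theta z\Big)dz .
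$$

This is the Poisson integral of Lemma 2 with $\chi=\sigma(U)$. It is nondecreasing in $\sigma$.

Theorem 4 follows from three lemmas.

**Lemma 4 (exact Poisson form).** *We have $v=1/J(\tau)$. In the waitlist case this does not require (R). Under (R), we also have $\hat v=1/J(\hat\tau)$.*

**Lemma 5 (the clocks stay close).** *Under (R), $|\tau-\hat\tau|\le\Delta$ on $[p_0,1)$, where $\Delta$ depends only on the shapes of $t$ and $s$ and on $\theta_L,\theta_U$.*

**Lemma 6 (effect of a clock error).** *Let $\tau_1,\tau_2$ be nonnegative, nonincreasing and finite at $p_0$, with $\tau_1\le\tau_2+\Delta$ on $[p_0,1)$. Put $v_i=1/J(\tau_i)$, $P_i=1-\theta+v_i$ and $\Delta'=\Delta+1/p_0$. Then $0<v_i\le\theta$, $0<P_i\le1$, and*

$$
v_1\ge v_2e^{-\Delta'P_2},\qquad P_1\ge P_2e^{-\Delta'v_2}.
$$

Lemma 6 is proved in the Appendix.

*Proof of Theorem 4.* Apply Lemma 6 to $\tau$ and $\hat\tau$ in both orders. This gives

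$$
|\log(v/\hat v)|\le\Delta'\max\{P,\hat P\},\qquad|\log(P/\hat P)|\le\Delta'\max\{v,\hat v\}.
$$

In particular, $v\le e^{\Delta'}\hat v$ and $P\le e^{\Delta'\theta}\hat P$. Substitute these bounds on the right. ∎

*Proof of Lemma 4.* Since $j(u)\le\theta(1-u)$, the map $z(u)=\int_0^udu'/j(u')$ sends $[0,1)$ onto $[0,\infty)$. Using $j'=q-\theta$ and $q(u)=\int_0^1\mathbf 1\{q(u)>r\}\,dr$, we obtain

$$
\log\frac{j(u)}v=\int_0^u\frac{q(u')-\theta}{j(u')}\,du'=\int_0^1\min\{\tau(r),z(u)\}\,dr-\theta z(u).
$$

Hence $1=\int_0^1du=\int_0^\infty j\,dz=vJ(\tau)$. In the same way, the substitution $z=\int_0^xdx'/D(\bar G(x'))$ turns (5) into $1/\hat v=J(\hat\tau)$. ∎

*Proof of Lemma 5.* The same $\gamma_\pm$ can be used for all $\theta$ in a neighborhood of a given value. By compactness, the constants below are therefore uniform in $\theta$.

**Step 1. A crossing identity.** Fix $x\in[0,x_{p_0}]$ and $\eta\in[\gamma_-,\gamma_+]$. Let $\phi(w)=\int_0^{w-x}e^{\eta z}dz$. The stationarity relation $\mathbb E[\phi(W')]_+=\mathbb E[\phi(W)]_+$ can be rearranged as

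$$
\mathbb E[\phi(W)-\phi(Y);W\ge x]=\mathbb E\big[[-\phi(Y)]_+;W\ge x\big]+\mathbb E\big[[\phi(Y)]_+;W<x\big]+\mathbb E\big[[\phi(\zeta)]_+;Y\le0\big].
$$

All terms are finite by Section 2.1 and the choice of $\gamma_\pm$. Equivalently,

$$
\mathbb E\big[e^{\eta(W-x)}b_{\bar G(W)}(\eta);\,W\ge x\big]=\int_{\mathbb R}e^{\eta z}\nu_x(z)\,dz, \tag{9}
$$

where

$$
\nu_x(z)=\begin{cases}\mathbb P(W\ge x,\ Y<x+z),&z<0,\\ \mathbb P(W<x,\ Y>x+z)+\mathbb P(Y\le0,\ \zeta>x+z),&z>0.\end{cases}
$$

Taking $\eta=0$ shows that $\nu_x$ has mass $j(\mathbb P(W<x))$. Below $x_{p_0}$, the chain rises by a fixed amount with probability bounded below, because $\mathbb P(s>t)>0$. So $\mathbb P(W<x)<1$, and the mass is positive. Let $L_x(\eta)$ be the logarithmic moment generating function of the normalized density $\nu_x/\int\nu_x$.

**Step 2. Uniform bounds.** Each of the three terms of $\nu_x$ is a nonnegative mixture of functions $\mathbb P(X>a+|z|)$ with $a\ge0$. To see this, condition on all variables other than $t$, $s$ and $\zeta$, respectively. On the negative half-line $X=t$, and on the positive half-line $X$ has the law of $s$. The third term vanishes in the classical case.

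Take $\gamma=-\gamma_-$ for $t$ and $\gamma=\gamma_+$ for $s$. By regularity,

$$
\int_0^\infty e^{\gamma z}\,\mathbb P(X>a+z)\,dz=\int_0^\infty\mathbb E\big[e^{\gamma(X-a-z)};X>a+z\big]dz\le C\int_0^\infty\mathbb P(X>a+z)\,dz .
$$

Thus $L_x(\gamma_\pm)\le C$, uniformly in $x$ and $G$. It follows that $L_x'$ and $L_x''$ are uniformly bounded on compact subintervals of $(\gamma_-,\gamma_+)$. Therefore the function

$$
R(x,r):=\frac{L_x(\eta(r))}{\theta-r}=\frac1{D(r)}\int_0^1L_x'(a\eta(r))\,da
$$

satisfies

$$
|R(x,r)|+|\partial_rR(x,r)|\le C,\qquad x\in[0,x_{p_0}],\ r\in[p_0,1]. \tag{10}
$$

**Step 3. An exact formula for the clock.** Put

$$
H(u,\eta)=\int_u^1e^{\eta Q(u')}b_{q(u')}(\eta)\,du',
$$

so that $H(u,0)=j(u)$. The integrand changes sign at most once, from negative to positive, so $H$ is unimodal in $u$. By (9), $H$ is positive at $u=0$ and at $u=u_{p_0}$. It is therefore positive on $[0,u_{p_0}]$.

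For $u\in[0,u_{p_0}]$ and $r\in[p_0,1]$, define

$$
F(u,r)=\frac1{\theta-r}\log\frac{H(u,\eta(r))}{H(u,0)},
$$

extended by continuity at $r=\theta$. By (9),

$$
F(\mathbb P(W<x),r)=\frac x{D(r)}+R(x,r). \tag{11}
$$

Let $\ell(u,\eta)=e^{\eta Q(u)}b_{q(u)}(\eta)/H(u,\eta)$. Then $F$ is absolutely continuous in $u$, with derivative

$$
g(u,r)=\frac{\ell(u,0)-\ell(u,\eta(r))}{\theta-r}=-\frac1{D(r)}\int_0^1\partial_\eta\ell(u,a\eta(r))\,da .
$$

Both $g$ and $\partial_rg$ are bounded, since $Q$ is bounded on $(0,u_{p_0})$.

The key point is that $\ell(u,\eta(r))$ vanishes at $r=q(u)$, by the definition of $\eta$. Hence

$$
g(u,q(u))=1/j(u).
$$

If $q(u)=\theta$, this follows from the second expression for $g$, because $b_\theta(0)=0$ and $D(\theta)=-\partial_\eta b_\theta(0)$.

For $p\in[p_0,1)$, Fubini's theorem now gives

$$
\begin{aligned}
\tau(p)&=\int_0^{u_p}\Big(g(u,p)+\int_p^{q(u)}\partial_rg(u,r)\,dr\Big)du\\
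&=F(u_p,p)-F(0,p)+\int_p^1\big(\partial_rF(u_r,r)-\partial_rF(0,r)\big)dr\\
&=F(u_p,p)-F(0,1)+\int_p^1\partial_rF(u_r,r)\,dr ,
\end{aligned}
$$

where $\partial_r$ acts on the second argument. Substitute (11). The terms containing $D$ add up to

$$
\frac{x_p}{D(p)}+\int_p^1x_r\,(1/D)'(r)\,dr=\int_0^{x_p}\frac{dx}{D(\bar G(x))}=\hat\tau(p).
$$

What remains is

$$
\tau(p)-\hat\tau(p)=R(x_p,p)-R(0,1)+\int_p^1\partial_rR(x_r,r)\,dr .
$$

By (10), this is bounded independently of $G$. ∎

**Remark 1 (comparison with earlier approximations).** The fluid value $[1-\theta]_+$ has error exactly $\min\{P,v\}$, whereas (5) has error $O(Pv)$. So (5) is asymptotically exact for both $P$ and $v$ whenever both tend to zero, however the patience distribution varies along the sequence. In fixed overload, it determines the exponentially small waste up to a constant factor. The only property of $\bar G$ used in Lemma 5 is monotonicity.

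The order of the error is attained. For the classical M/M/1+G queue, the formula of Baccelli and Hebuterne (1981) gives $v=\theta\hat v/(1+\hat v)$, so $\hat P-P=\hat P\hat v/(1+\hat v)$.

## 6. Concluding Remarks

Equity equalizes mortality, which falls with effective size. Efficiency approximately equalizes the barrier, which rises with effective size. This explains the opposite patterns that Li and Mehrotra observed. Under regular arrivals, the conflict between the two allocations typically persists as the system grows, but its cost in lives vanishes exponentially. Within this model, that is a strong argument for choosing equity when all lists are large.

The results have limits. The exact ordering of efficient shares is proved only for Poisson arrivals. For other arrivals, Theorem 3(i) holds at every scale, but it is informative only when the numbers $\lambda_kw_k$ dominate the logarithmic terms. We have not evaluated its constant numerically. Heavy-tailed arrivals, medical priorities and the re-offering of organs to other lists are outside the efficiency analysis.

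## Appendix. Proofs of Lemmas

### A.1. Proof of Lemma 1

The first claim follows from a change of time unit.

Consider the first $n$ patients. In order of arrival, each takes the earliest free organ that arrives within that patient's patience time. Now add one organ. By induction over the patients, the new set of free organs always equals the old set plus at most one organ. So the number of transplants rises by zero or one.

Extending one patient's patience either changes nothing or gives that patient an organ. In the second case, the later patients lose one free organ, and hence at most one transplant. So the number of transplants is nondecreasing in every patience time.

The first $n$ patients have all left by time $n/\lambda+o(n)$. Superposing Poisson streams and taking long-run averages gives

$$
0\le P(\theta)-P(\theta')\le\theta'-\theta,\qquad\theta<\theta'.
$$

The same averaging gives monotonicity in patience.

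For strictness, note that a positive fraction of patients spend a positive time at the head of the list and then die. These periods are disjoint and contain no original organ. First add only the earliest extra organ in each such period that contains one. Each of these produces one more transplant and changes no other match, and they occur at a positive rate. Adding the remaining extra organs cannot reduce the count. ∎

### A.2. Proof of Lemma 2

Take $\mu=1$. Let $\xi$ be the time until all earlier patients have left. Then $W$ is the sum of $\xi$ and an independent unit exponential. So $W$ has density $f(x)=\mathbb P(\xi\le x<W)$.

Put $V=\min\{W,\max\{\xi,y\}\}$. The next value of $\xi$ is $[V-t]_+$, as in equation (1) of Li and Mehrotra. Moreover,

$$
\mathbb P(V>x)=\mathbb P(\xi>x)+\bar G(x)f(x)=\mathbb P(W>x)-G(x)f(x). \tag{12}
$$

Let $E_x=\mathbb E\big[[t-(V-x)]_+;V>x\big]$. Stationarity gives

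$$
\mathbb E[\xi-x]_+=\mathbb E[V-x]_+-\theta\,\mathbb P(V>x)+E_x .
$$

By (12), $\mathbb E[V-x]_+-\mathbb E[\xi-x]_+=\int_x^\infty\bar Gf$. Combining these identities,

$$
j(\mathbb P(W<x))=\theta\,\mathbb P(W>x)-\int_x^\infty\bar Gf=\theta G(x)f(x)+E_x .
$$

For almost every $x>0$, stationarity and (12) give $\mathbb P(V>x,\ t>V-x)=\bar G(x)f(x)$. Since $t$ is independent of $V$, it follows that $E_x$ lies between $\alpha^-\theta\bar Gf$ and $\alpha^+\theta\bar Gf$. Hence

$$
\alpha^-\theta f(x)\le j(\mathbb P(W<x))\le\alpha^+\theta f(x).
$$

As $\lambda=1/\theta$, this gives $\lambda x_r/\alpha^+\le\tau(r)\le\lambda x_r/\alpha^-$. The variable $x_U$ has distribution $G$, so the result follows from Lemma 4 and the monotonicity of $J$. ∎

### A.3. Proof of Lemma 3

By compactness, $1/C\le\kappa\le C$. So $|\eta|\le C\lambda$, and $\eta(p)\ge\lambda/C$ for $p\le p_0$.

The function $\Phi(x)=\int_0^x\eta(\bar G(z))\,dz$ is nonincreasing and convex up to $x_\theta\ge w$, where it equals $-I$. It is nondecreasing afterward. By Theorem 4, $1/\omega$ is within a constant factor of $\int_0^\infty e^{-\Phi}$. We bound this integral in three ways.

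- To the right of $x_\theta$, the bound $|\eta|\le C\lambda$ gives $\int e^{-\Phi}\ge e^I/(C\lambda)$.
- To the left of $x_\theta$, convexity gives $\int e^{-\Phi}\ge w(e^I-1)/I\ge we^I/(1+I)$.
- Since $x_{p_0}\le\mathbb Ey/p_0$, we have $\int e^{-\Phi}\le e^I(x_{p_0}+C/\lambda)\le Ce^I(1+N)/\lambda$.

These prove the bounds on $\omega$.

Next, take $\lambda=1$, so that $s=S/\theta$ with $S$ a unit exponential. Then

$$
\partial_\theta b_p(\eta)=\theta^{-2}\,\mathbb E[SB_pe^{\eta X_p}]>0 .
$$

By the implicit function theorem and compactness, $1/C\le\partial_\theta\eta_1(p)\le C$ for $p\in[p_0,1]$. In general units, $\eta=\lambda\eta_1$. The integrand of (6) is positive for $x<w$ and vanishes for $x\ge x_{\theta_L}$. The claims about $I$ follow. ∎

### A.4. Proof of Lemma 6

We have $1/\theta\le J(\tau_i)<\infty$, and $J(\tau_i)<1/(\theta-1)$ if $\theta>1$. This gives the stated ranges of $v_i$ and $P_i$.

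For a constant $\delta\ge0$,

$$
J(\sigma+\delta)=\int_0^\delta e^{(1-\theta)z}dz+e^{(1-\theta)\delta}J(\sigma),\qquad\text{so}\qquad\frac{dJ}{d\delta}=1+(1-\theta)J. \tag{13}
$$

Along this shift, $v=1/J$ and $P=1-\theta+v$ satisfy $v'=P'=-vP$. In particular, both decrease. It is therefore enough to prove that

$$
J(\tau_1)\le J(\tau_2+\Delta'). \tag{14}
$$

Put $\delta_0=1/p_0$. We first apply (13) to constant functions. While $J\le1/(\theta-p_0)$, its derivative is at least $\min\{1,(1-p_0)/(\theta-p_0)\}$. Since $\min\{1,\theta\}-p_0\ge p_0$, this gives

$$
J(\delta_0)\ge1/(\theta-p_0). \tag{15}
$$

Now let $z_0=\tau_2(p_0)+\Delta$ and $\sigma=\min\{\tau_2+\Delta,z_0\}$. Let $h(z)$ be the exponent in $J(\sigma)$. The exponent in $J(\tau_1)$ is at most $h$ on $[0,z_0]$, and it has slope at most $p_0-\theta$ afterward. Hence

$$
J(\tau_1)\le\int_0^{z_0}e^{h(z)}dz+\frac{e^{h(z_0)}}{\theta-p_0}.
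$$

For $z\ge z_0$, we have $\min\{\sigma+\delta_0,z\}\ge\sigma+\min\{\delta_0,z-z_0\}$. Therefore

$$
J(\tau_2+\Delta')\ge J(\sigma+\delta_0)\ge\int_0^{z_0}e^{h(z)}dz+e^{h(z_0)}J(\delta_0).
$$

Together with (15), these two bounds prove (14). ∎
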